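# Lifted Model Construction from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference is fast when the random variables of a model fall into a few groups of indistinguishable ones. Existing construction algorithms, such as ε-Advanced Colour Passing (ε-ACP), find these groups by comparing potentials that were learned beforehand. Their guarantees do not say how much data is needed or whether the output is close to the distribution that generated the data. We prove such an end-to-end guarantee. Consider an unknown factor graph with $n$ random variables, factors of arity $r\ge2$, and a constant number of hidden groups, each a singleton or of linear size. From $\tilde O(n^{r/2}/\delta^2)$ samples, our Spectral Colour Passing (SCP) algorithm computes in polynomial time a lifted model within total variation distance $\delta$. The potentials are arbitrary, and no separation between the groups is needed. Up to logarithmic factors, the bound is optimal for pairwise factors and matches a statistical query lower bound at every arity. Without any condition on the number or sizes of the groups, we find a valid grouping in polynomial time from $\tilde O(n^r/\delta^2)$ samples.

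## 1 Introduction

A lifted model treats indistinguishable objects as one group, which makes inference polynomial in the number of objects. When the model comes from data, the groups are unknown. The current approach learns a ground model and then merges factors with similar potentials. Both steps lose something. Learning the ground model means estimating about $n^r$ parameters, although the lifted model has only constantly many. Merging relies on single potentials, although two groups can differ substantially while every potential is nearly the same. We therefore ask how many samples an efficient algorithm needs to construct an accurate lifted model.

Lifted inference goes back to Poole [2003], and Niepert and Van den Broeck [2014] explain its tractability by exchangeability. Colour passing constructs lifted models from exactly equal potentials [Kersting et al., 2009; Luttermann et al., 2024]. Motivated by learned potentials, Luttermann et al. [2025] introduce ε-ACP and bound the distance between its input and its output. Later work adds hierarchies [Speller et al., 2025] and approximate symmetries within factors [Luttermann et al., 2026]. All of these algorithms take the ground model as given. General algorithms for learning that model need a number of samples exponential in the total interaction strength at a variable [Klivans and Meka, 2017; Hamilton et al., 2017], and in a lifted model this strength typically grows with $n$. Koehler et al. [2025] learn approximately low-rank Ising models from polynomially many samples under spectral conditions. An unrestricted Ising model requires $\Theta(n^2/\delta^2)$ samples [Devroye et al., 2020]. The closest result is due to Berthet et al. [2019], who determine the sample complexity of exactly recovering two equally large groups in an Ising model with couplings of order $1/n$.

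We show that $O(n^{r/2}\log^3(n/\delta)/\delta^2)$ samples and polynomial time suffice for every arity $r\ge2$, every finite range, and any constant number of singleton or linear-size groups (Thm. 6). The bound does not depend on the potentials. It therefore covers strong interactions, coexisting phases, and hard constraints. For pairwise factors, it is nearly linear in $n$ and nearly optimal, so the lifted model can be learned from far fewer samples than a general ground model. For higher arities, the exponent matches a statistical query lower bound (Thm. 8). The main structural step is an inequality, uniform in the potentials, showing that any failure of indistinguishability is visible in moments of order at most $r$ (Lemma 2). To exploit it, we use tensor unfolding [Montanari and Richard, 2014] and power iteration with fresh samples [Feldman et al., 2015]. Conditioning on the structure found so far parallels algorithms for Gaussian multi-index models [Damian et al., 2025].

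Section 2 fixes notation. Section 3 shows how to detect indistinguishabilities from samples and presents SCP. Section 4 bounds the number of samples from above and below, and Sec. 5 concludes. Proofs that are only sketched in the main text are given in full in Appendix A.

## 2 Background

We begin with ground models and then define their lifted counterparts.

**Definition 1 (Factor Graph).** A *factor graph* (FG) over random variables (randvars) $R_1,\dots,R_n$ with range $[q]=\{1,\dots,q\}$ consists of factors $\phi_1,\dots,\phi_m$. Each factor maps the values of some of the randvars to a positive real number, called a potential. The FG has *arity* $r$ if no factor has more than $r$ arguments. It encodes the distribution $P(x)=\frac1Z\prod_j\phi_j(x)$ on $[q]^n$.

For a partition $\mathcal C$ of $[n]$, let $\Gamma_{\mathcal C}$ be the group of permutations that map every class to itself. It acts on assignments and on distributions.

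**Definition 2 (Lifted Model).** An FG is *$K$-lifted* with *groups* $\mathcal G$ if $\mathcal G$ is a partition of $[n]$ into at most $K$ sets and $P$ is invariant under $\Gamma_{\mathcal G}$. A group is *large* if it is not a singleton. The FG is *$\alpha$-balanced* if every large group has at least $\alpha n$ members.

An object with several attributes is a single randvar whose range consists of tuples. Singleton groups model propositional randvars, such as the revenue of a company.

Let $k_{v,a}$ count the members of group $a$ that have value $v$. Averaging the log-potentials over $\Gamma_{\mathcal G}$ shows that $\ln P$ is a polynomial of degree at most $r$ in these counts. Queries can thus be answered by summing over at most $(n+1)^{Kq}$ count vectors.

**Example 1.** A company has two equally large teams, given by unknown signs $\sigma_i$. The salaries $x_i\in\{\pm1\}$ follow $P(x)\propto\exp\big(\frac1{2n}\sum_{i<j}\sigma_i\sigma_jx_ix_j\big)$. Potentials within and across teams differ by a factor $1+O(1/n)$, and pairwise correlations are $\pm\Theta(1/n)$. A single empirical correlation therefore needs about $n^2$ samples before its sign is reliable. Still, the teams matter: merging them roughly halves the variance of the difference between their total salaries.

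We measure errors by the total variation distance $d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. Let $P^{\mathcal C}$ be the average of $\pi P$ over $\pi\in\Gamma_{\mathcal C}$. The *histogram* $s=s(x)$ lists, for each class $C\in\mathcal C$ and value $v$, the number $s_{C,v}$ of members of $C$ with value $v$. Let $P_s$ be $P$ conditioned on $s$, and let $U_s$ be uniform on the assignments with histogram $s$. With $s$ drawn from $P$,

$$d_{TV}(P,P^{\mathcal C})=\mathbb E_s\,d_{TV}(P_s,U_s).\tag{1}$$

Since $P^{\mathcal C}$ is invariant, the triangle inequality gives

$$d_{TV}(P,\pi P)\le2\,d_{TV}(P,P^{\mathcal C})\quad\text{for all }\pi\in\Gamma_{\mathcal C}.\tag{2}$$

Throughout, $\delta\in(0,\frac12)$, samples are independent, and arithmetic on real numbers has unit cost. The parameters $q$, $r\ge2$, $K$, and $\alpha$ are constants unless stated otherwise. The symbols $O$, $\lesssim$, and $\gtrsim$ hide factors that depend only on them.

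As no bound depends on the potentials, all guarantees extend by continuity to limits of lifted models. These include lifted FGs with zero potentials: replace each zero by $t>0$, average the log-potentials over $\Gamma_{\mathcal G}$, and let $t\to0$.

## 3 Detection of Indistinguishabilities from Samples

We first examine one pair of randvars at a time, which works for every FG. We then pool the information of all randvars to save a factor of about $n^{r/2}$ in the number of samples.

### 3.1 Testing Pairs of Randvars

Let $\tau$ swap $R_i$ and $R_j$. Let $\mathcal H_{ij}$ be the space of functions $h-h\circ\tau$, where $h$ is a sum of functions of at most $r$ randvars. Given samples $x^1,\dots,x^N$, consider the logistic regression value

$$G_{ij}=\sup_{g\in\mathcal H_{ij}}\sum_{t=1}^N\ln\big(2\operatorname{sig}(g(x^t))\big),\qquad\operatorname{sig}(y)=\frac1{1+e^{-y}}.$$

We *accept* the pair if $G_{ij}$ is below a threshold. We then repeatedly pick an ungrouped randvar, called the pivot, and group it with all ungrouped randvars that are accepted together with it.

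**Theorem 1.** *Let $P$ be encoded by a $K$-lifted FG of arity $r$, where $K\le n$ and the group sizes are arbitrary and unknown. From $O(n^r\log(n/\delta)/\delta^2)$ samples, one can compute in time $(n/\delta)^{O(1)}$ a partition $\mathcal C$ that, with probability at least $0.98$, has at most $K$ classes and satisfies $d_{TV}(P,P^{\mathcal C})\le\delta$. The hidden constants depend only on $q$ and $r$.*

*Proof Sketch.* Pairs from the same group are accepted, so the pivots lie in distinct groups. Swapping an accepted pair changes $P$ by $\tilde O(n^{r-1}/N)$ in squared Hellinger distance. Passing from swaps to all of $\Gamma_{\mathcal C}$ costs a factor $n$. ∎

### 3.2 Splitting Colour Classes

Let $P$ now be $K$-lifted, $\alpha$-balanced, and of arity $r$, and let $n$ exceed a sufficiently large constant $n_0$. We maintain a partition $\mathcal C$, called a *colouring*. It is *admissible* if every class is a union of groups and every singleton group is a class. Our goal is to split a class without splitting a group.

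Fix an admissible colouring. For $i$ in class $C$, define

$$z_{v,i}(x)=\frac{\mathbf 1[x_i=v]-s_{C,v}/|C|}{\sqrt{s_{C,v}}},\qquad u_{v,a}=\sum_{i\in a}z_{v,i},\qquad\rho=1+\max_{v,a}|u_{v,a}|,$$

with $z_{v,i}=0$ if $s_{C,v}=0$. Then $\sum_{i\in C}z_{v,i}^2\le1$ and $1\le\rho\le2\sqrt n$.

**Definition 3 (Test).** A *test* of *level* $\ell\ge1$ is given by values $v_1,\dots,v_\ell$ and large groups $a_1,\dots,a_\ell$, with repetitions allowed. It is the function

$$F(x)=\sum_{\substack{i_1\in a_1,\dots,i_\ell\in a_\ell\\\text{distinct}}}\ \prod_{m=1}^\ell z_{v_m,i_m}(x).$$

Its *gap*, *noise*, *weight*, and *strength* are

$$\Delta_F(s)=\mathbb E_{P_s}F-\mathbb E_{U_s}F,\qquad\nu_\ell(s)=\mathbb E_{P_s}\big[n^{\ell/2}\rho^2+n\rho^{2\ell-2}\big],$$

$$\omega(s)=\frac{\Delta_F(s)}{\nu_\ell(s)},\qquad\Lambda_F=\mathbb E_s\frac{\Delta_F(s)^2}{\nu_\ell(s)}.$$

We write $D_j(s)$ for the maximum of $|\Delta_F(s)|$ over the tests of level at most $j$.

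The weight prevents gaps of opposite sign in different histograms from cancelling. The next lemma shows that tests of level at most $r$ detect every deviation from indistinguishability.

**Lemma 2.** *For every histogram $s$, we have $d_{TV}(P_s,U_s)\lesssim D_r(s)$.*

*Proof Sketch.* The function $f=\ln(P_s/U_s)$ is a polynomial in the $u_{v,a}$. If $c_*$ is its largest absolute coefficient, then $\mathbb E_{P_s}f-\mathbb E_{U_s}f\lesssim c_*D_r(s)$. The same difference equals $\mathbb E_{U_s}[(e^f-1)f]$, which is $\gtrsim\min\{c_*,c_*^2\}$ by interpolation on many disjoint grids. Comparing the two bounds eliminates $c_*$. ∎

**Lemma 3.** *Some test $F$ of level at most $r+1$ has $\Lambda_F\gtrsim n^{-r/2}\,d_{TV}(P,P^{\mathcal C})^2$.*

*Proof Sketch.* Lemma 2 provides a gap in each histogram. The noise can only be large if an even moment of $\rho$ is large, and such a moment is itself a large gap. ∎

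We cannot evaluate $F$, because the groups are unknown. Instead, let $C_m$ be the class containing $a_m$, and define the matrix $T(x)$ with rows $i_1\in C_1$ and columns $(i_2,\dots,i_\ell)\in C_2\times\dots\times C_\ell$ by

$$T_{i_1,(i_2,\dots,i_\ell)}(x)=\mathbf 1[i_1,\dots,i_\ell\text{ distinct}]\prod_{m=1}^\ell z_{v_m,i_m}(x).$$

For $\ell=1$, it has a single column. Let $J$ be the orthogonal projection onto the vectors in $\mathbb R^{C_1}$ with sum zero, and let $L=\lceil\log_2n\rceil$. The procedure **Split** with batch size $N_0$ works as follows, using fresh samples for every independent copy.

1. Let $A$ be the average of $\omega(s(x))T(x)$ over $N_0$ samples, minus $\mathbb E_{P^{\mathcal C}}[\omega T]$.
2. Let $M=JAA'^\top J$, where $A'$ is an independent copy of $A$.
3. Let $W$ be the product of $L$ independent copies of $M$.
4. Let $\hat d_{ij}$ be the median, over $O(\log n)$ independent copies of $W$, of the Euclidean distance between rows $i$ and $j$.
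5. For every threshold $t$ among the values $\hat d_{ij}$, return the colouring in which $C_1$ is replaced by the components of the graph $\{ij:\hat d_{ij}\le t\}$.

**Lemma 4.** *Let $F$ be a test of level at most $r+1$ with $\Lambda_F>0$. Its pairs $(v_m,a_m)$ can be ordered such that the following holds. If $N_0\ge c_1\log n/\Lambda_F$ for a sufficiently large constant $c_1$, then with probability at least $1-1/(100K)$, one of the colourings returned by Split is admissible and strictly finer than $\mathcal C$.*

*Proof Sketch.* The rows of $(\mathbb EM)^L$ almost agree within each group and differ between at least two groups. The matrix $\mathbb EM$ has trace comparable to its norm, so second moments suffice to show that $W$ is close to $(\mathbb EM)^L$ in Frobenius norm. By symmetry, the expected error is spread evenly over each group, and the median makes all distances accurate at once. ∎

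### 3.3 The Spectral Colour Passing Algorithm

Split needs $\omega$ and $\mathbb E_{P^{\mathcal C}}[\omega T]$. Call the group sizes together with the polynomial defining $P$ the *template* of $P$. A *labelling* assigns randvars to the groups of a template and thereby turns it into a distribution. Both quantities can be computed in polynomial time from the template and from knowing which groups make up each class. The labelling itself is not needed, and we can afford to try all templates.

**Lemma 5.** *For $\eta\in(0,1)$, one can list $(n/\eta)^{O(1)}$ templates in time $(n/\eta)^{O(1)}$ such that every $K$-lifted FG of arity $r$ with groups $\mathcal G$ is within total variation distance $\eta$ of a listed template labelled by $\mathcal G$.*

*Proof Sketch.* Rounding all log-probabilities defines a hyperplane arrangement of constant dimension. We take one template from each face. ∎

---

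**Algorithm 1: Spectral Colour Passing**

**Input:** $N$ samples and an accuracy $\delta$.

**Output:** A $K$-lifted FG of arity $r$ together with its groups.

*Phase I: Initialise templates and colourings*

1. List the templates of Lemma 5 for $\eta=\delta/(100N)$.
2. Let $\mathcal L$ contain all colourings with at most $K$ classes, at most one of which is not a singleton.

*Phase II: Split colour classes*

3. Repeat $K-1$ times, with fresh samples in each round. For every colouring in $\mathcal L$ at the start of the round, every template, every assignment of its groups to classes that matches the sizes, and every test of level at most $r+1$, run Split with $N_0=\Theta(n^{r/2}\log n/\delta^2)$. Add all returned colourings with at most $K$ classes to $\mathcal L$.

*Phase III: Select a model*

4. For every colouring in $\mathcal L$, every template, and every possible table of intersection sizes $|C\cap a|$, create one candidate by choosing any labelling with this table.
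5. Return the minimum distance estimate among the candidates, computed from fresh samples.

---

All calls to Split within one round share the same samples. The minimum distance estimate is the candidate that best matches the empirical frequencies of the sets $\{x:Q(x)>Q'(x)\}$, where $Q$ and $Q'$ range over the candidates.

## 4 Bounding the Number of Samples

We now combine the previous lemmas into the main result.

**Theorem 6.** *Let $P$ be encoded by an $\alpha$-balanced $K$-lifted FG of arity $r\ge2$ with arbitrary potentials. From*

$$N=O\!\left(\frac{n^{r/2}\log^3(n/\delta)}{\delta^2}\right)$$

*samples, SCP computes in time $(n/\delta)^{O(1)}$ a $K$-lifted FG of arity $r$ whose distribution $\hat P$ satisfies $d_{TV}(P,\hat P)\le\delta$ with probability at least $0.9$. Without the balance condition, the same holds with $O(n^r\log(n/\delta)/\delta^2)$ samples if $\mathcal L$ is replaced by the partition from Thm. 1.*

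*Proof.* Let $P'$ be the labelled template that Lemma 5 provides for $P$. Samples from $P$ and $P'$ can be coupled so that all $N$ coincide with probability at least $0.99$. At the cost of $0.01$ in probability and $\delta/100$ in distance, we may thus assume $P=P'$.

We claim that, with probability at least $0.98$, the list $\mathcal L$ ends up containing a colouring with $d_{TV}(P,P^{\mathcal C})\le\delta/10$. Without the balance condition, this is Thm. 1. For $n\le n_0$, we simply include all partitions in $\mathcal L$.

Otherwise, $\mathcal L$ initially contains an admissible colouring. Suppose that the current admissible colouring has $d_{TV}(P,P^{\mathcal C})>\delta/10$. It depends only on the samples of earlier rounds. Lemma 3 gives a test with $\Lambda_F\gtrsim\delta^2n^{-r/2}$. By Lemma 4, the call with the true template, the true assignment of groups to classes, and this test adds a strictly finer admissible colouring, except with probability $1/(100K)$. There can be at most $K-1$ such refinements, and $P^{\mathcal G}=P$. This proves the claim.

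For this colouring, the true template and the true table yield a candidate $\pi P$ with $\pi\in\Gamma_{\mathcal C}$. By Eq. (2), its distance to $P$ is at most $\delta/5$. The minimum distance estimate satisfies

$$d_{TV}(P,\hat P)\le3\min_Qd_{TV}(P,Q)+2\zeta,$$

where $\zeta$ is the largest error of an empirical frequency among the sets considered [Devroye and Lugosi, 2001, Ch. 6]. There are $(n/\delta)^{O(1)}$ such sets, so $O(\log(n/\delta)/\delta^2)$ samples give $\zeta\le\delta/10$ with probability $0.99$. The total error is below $\delta$.

Each round uses $O(N_0\log^2n)$ samples and enlarges $\mathcal L$ by a polynomial factor. Any three candidates are invariant under a common partition with at most $K^3$ classes. Hence, the probabilities needed in Phase III are sums over polynomially many count vectors. ∎

The guarantee carries over to queries with any amount of evidence.

**Corollary 7.** *If $d_{TV}(P,\hat P)\le\delta$, then for every event $B$ and every set of evidence randvars, $\mathbb E_{\boldsymbol e\sim P}\,|P(B\mid\boldsymbol e)-\hat P(B\mid\boldsymbol e)|\le2\delta$.*

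*Proof.* The quantity $P(\boldsymbol e)\big(P(B\mid\boldsymbol e)-\hat P(B\mid\boldsymbol e)\big)$ is the sum of $(P(x)-\hat P(x))(\mathbf 1_B(x)-\hat P(B\mid\boldsymbol e))$ over all $x$ that agree with $\boldsymbol e$. Take absolute values and sum over $\boldsymbol e$. ∎

We next show that Thm. 6 cannot be improved much. A *statistical query algorithm with sample parameter $N$* accesses $P$ only by submitting functions $h$ with values in $[0,1]$. It receives $p=\mathbb E_Ph$ up to an adversarial error of $\max\{1/N,\sqrt{p(1-p)/N}\}$ [Feldman et al., 2017].

**Theorem 8.** *Let $q=K=2$ and $\alpha=\frac12$, let $n$ be even and large, and let $\delta$ be below a sufficiently small constant. Consider algorithms that learn every $\alpha$-balanced $K$-lifted FG of arity $r$ to distance $\delta$ with probability $0.9$.*

*(a) Every such algorithm needs $\Omega(n/\delta^2)$ samples.*

*(b) There is a constant $c>0$ such that every such statistical query algorithm with sample parameter $N\le c\,(n/\ln^2n)^{r/2}/\delta^2$ needs $n^{\Omega(\log n)}$ queries.*

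*Proof Sketch.* Part (a) follows from Fano's inequality. For part (b), a pairwise penalty forces exactly $r$ randvars to be true, and a factor of arity $r$ biases the parity of their groups. This embeds the planted parity problem, and we adapt the argument of Feldman et al. [2018]. ∎

For $r=2$, SCP is therefore optimal among all algorithms up to logarithmic factors. For $r\ge3$, a lower bound of order $n^{r/2}$ must restrict the algorithm, since running Phase III on all $K^n$ labellings needs only $O((n+\log(1/\delta))/\delta^2)$ samples.

## 5 Conclusion

A lifted model can be constructed from data without learning the ground model first. With a constant number of singleton or linear-size groups, the number of samples is about the square root of the number of ground parameters, whatever the potentials are. For arbitrary groups, a valid grouping can still be found in polynomial time.

Our results are theoretical. Because SCP enumerates templates, the degree of its running time depends on $K$, $q$, and $r$. We leave open whether this enumeration can be avoided, whether the bound $n^{r/2}$ holds without the balance condition, and how to treat relations between objects that are themselves randvars.

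## A Missing Proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

### Proof of Theorem 1

The space $\mathcal H_{ij}$ is spanned by $d=O(n^{r-1})$ functions $h-h\circ\tau$, where $h$ is the indicator of an assignment to at most $r$ randvars that include $R_i$ or $R_j$. Put $b=d\ln(2N^2)+\ln(100en^2)$. We compute a value in $[G_{ij}-1,G_{ij}]$ and accept if it is at most $b$.

*Running time.* The objective is concave and vanishes at $g=0$. If it is non-negative at $g$, then $g(x^t)\ge-N$ for all $t$. The system $g'(x^t)\ge\min\{g(x^t),N\}$ is feasible and has coefficients in $\{0,\pm1\}$. By Cramer's rule, it has a solution with coordinates of size at most $Nd^{O(d)}$. This solution loses at most $Ne^{-N}<\frac12$ in the objective, so the ellipsoid method computes the required value in polynomial time.

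*Pairs in the same group.* We bound $\mathbb Ee^{G_{ij}}$, which is a sum of maximal likelihoods as in Shtarkov [1987]. Condition on the sets $\{x^t,\tau x^t\}$ and fix a representative $y^t$ of each. Since $g\circ\tau=-g$ and $\tau P=P$, we have $g(x^t)=\pm g(y^t)$ with independent uniform signs that do not depend on $g$.

The hyperplanes $\operatorname{sig}(g(y^t))=k/N$, for $t\le N$ and $0<k<N$, cut $\mathbb R^d$ into at most $(2N^2)^d$ faces. On each face,

$$\sup_g\operatorname{sig}(g(y^t))+\sup_g\operatorname{sig}(-g(y^t))\le1+1/N.$$

Hence $\mathbb Ee^{G_{ij}}\le(2N^2)^d(1+1/N)^N$. By Markov's inequality, the pair is rejected with probability at most $1/(100n^2)$.

*Distant pairs.* Let $\bar P=(P+\tau P)/2$. The function $g=\ln P-\ln\tau P$ lies in $\mathcal H_{ij}$ and satisfies $2\operatorname{sig}(g)=P/\bar P$. Markov's inequality gives

$$\Pr[G_{ij}\le b+1]\le e^{(b+1)/2}\Big(\sum_x\sqrt{P(x)\bar P(x)}\Big)^N\le\exp\Big(\tfrac{b+1}2-\tfrac N2\big\|\sqrt P-\sqrt{\bar P}\big\|^2\Big).$$

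This is at most $1/(100n^2)$ if $\|\sqrt P-\sqrt{\bar P}\|^2\ge4b/N$.

*The partition.* Write $\varphi=\sqrt P$. With probability at least $0.98$, all pairs within groups are accepted, and every accepted pair has $\|\varphi-\tau\varphi\|\le2\|\varphi-\sqrt{\bar P}\|\le4\sqrt{b/N}$. The pivots then lie in distinct groups, so there are at most $K$ classes. Any swap within a class is a product of at most three swaps with the pivot and thus moves $\varphi$ by at most $12\sqrt{b/N}$.

In every orthogonal representation of the symmetric group on a set $C$, we have $\sum_{\tau}(I-\tau)\succeq|C|(I-\Pi_C)$, where the sum is over all swaps and $\Pi_C$ projects onto the invariant vectors [Diaconis and Shahshahani, 1981]. The projections $\Pi_C$ commute. Their product $\Pi$ therefore satisfies

$$\|\varphi-\Pi\varphi\|^2\le\sum_{C\in\mathcal C}\frac1{2|C|}\sum_{\tau\text{ in }C}\|\varphi-\tau\varphi\|^2=O(nb/N).$$

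For $\pi\in\Gamma_{\mathcal C}$, we obtain $d_{TV}(P,\pi P)\le\|\varphi-\pi\varphi\|=O(\sqrt{nb/N})$. This is at most $\delta$ for the stated $N$, and averaging over $\pi$ completes the proof. ∎

### Sums over Distinct Indices

In this and the next three proofs, $\mathcal C$ is admissible and $n>n_0$. For a group $a\subseteq C$, let $\bar k_{v,a}=s_{C,v}|a|/|C|$, so that

$$k_{v,a}=\bar k_{v,a}+\sqrt{s_{C,v}}\,u_{v,a}.$$

For functions $y_1,\dots,y_j$ on $[n]$, inclusion–exclusion gives

$$\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_my_m(i_m)=\sum_{\mathcal B}\mu_{\mathcal B}\prod_{B\in\mathcal B}\ \sum_i\prod_{m\in B}y_m(i).\tag{3}$$

Here $\mathcal B$ ranges over the partitions of $[j]$. The integer $\mu_{\mathcal B}$ depends only on $\mathcal B$ and equals one for the partition into singletons.

**Lemma 9.**

*(a) For a fixed histogram, every monomial of degree $\ell\le r+1$ in the $u_{v,a}$ is a linear combination, with coefficients $O(1)$, of the constant one and tests of level at most $\ell$.*

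*(b) For even $j$ with $2\le j\le r+1$, we have $\mathbb E_{P_s}\rho^j\lesssim1+D_j(s)$.*

*(c) Let $j=O(1)$, and let each of $y_1,\dots,y_j$ be a pointwise product of one or two of the vectors $(z_{v,i})_i$. Suppose that exactly $p$ of them consist of a single vector. For large groups $a_1,\dots,a_j$ and a set $X$ of at most two indices,*

$$\Big|\sum_{i_m\in a_m\setminus X,\ \text{distinct}}\ \prod_my_m(i_m)\Big|\lesssim\rho^p.$$

*Proof.* If $y$ is a pointwise product of at least two of the vectors $(z_{v,i})_i$, then $\sum_{i\in C}|y(i)|\le1$ by the Cauchy–Schwarz inequality. Moreover, $y(i)$ takes a common value $y_v$ on all $i\in C$ with $x_i=v$, and $y_v$ depends only on the histogram. Thus $\sum_vs_{C,v}|y_v|\le1$, and $\sum_{i\in a}y(i)=\sum_vk_{v,a}y_v$ is an affine function of the $u_{v,a}$ with coefficients bounded by one.

By Eq. (3), a test therefore equals $\prod_mu_{v_m,a_m}$ plus a polynomial of lower degree with coefficients $O(1)$. As $u_{v,a}=0$ for singleton groups, induction on the degree proves (a).

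For (b), note that $\rho^j\lesssim1+\sum_{v,a}u_{v,a}^j$. Under $U_s$, the count $k_{v,a}$ is hypergeometric with $s_{C,v}$ draws, so Hoeffding's inequality gives $\mathbb E_{U_s}u_{v,a}^j\lesssim1$. Now apply (a).

For (c), apply Eq. (3) again. An inner sum with a single vector is at most $2\rho$ in absolute value, and every other inner sum is at most one. ∎

### Proof of Lemma 2

*Coordinates.* In each class $C$ made of large groups, choose a reference group and a most frequent value $v_0$. For each $v\ne v_0$ with $s_{C,v}\ge1$, the counts $k_{v,a}$ of the non-reference groups $a\subseteq C$ form a *block* of *free* counts. Given $s$, all other counts are affine functions of the free ones. Hence $f=\ln(P_s/U_s)$ is a polynomial of degree at most $r$ in the free counts.

Expand $f$ in the products $\prod\binom{k_{v,a}}{\beta_{v,a}}$. A product whose degree in some block exceeds $s_{C,v}$ vanishes on all assignments with histogram $s$, so we drop it. Changing variables gives

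$$f=\sum_\beta c_\beta u^\beta,$$

with total degree at most $r$ and degree at most $\min\{r,s_{C,v}\}$ in each block. Let $c_*=\max_\beta|c_\beta|$, where the constant term is included. We first show that there is a constant $c_2>0$ with

$$U_s\big(|f|\ge c_2c_*\big)\gtrsim1.\tag{4}$$

*Grids.* Let $s_0$ be a large constant. In a block with $s_{C,v}\ge s_0$, use the step $h=\lfloor\sqrt{s_{C,v}}\rfloor$, and choose for each free count an offset $k^0_{v,a}\in\{\lceil\bar k_{v,a}\rceil,\dots,\lceil\bar k_{v,a}\rceil+h-1\}$. In the other blocks, use $h=1$ and offset zero. The *grid* of these offsets consists of all vectors of free counts $k^0+h\beta$, where $\beta$ is a non-negative integer vector whose sum in each block is at most $\min\{r,s_{C,v}\}$.

Different offsets give disjoint grids. Their number is $\gtrsim V$, where $V$ is the product of $\sqrt{s_{C,v}}$ over all free counts.

On a grid, Newton's forward difference formula, applied block by block, bounds the coefficients of $f$ as a polynomial in $\beta$ by $O(\max|f|)$. The affine map from $\beta$ to $u$ and its inverse have coefficients $O(1)$. Every grid therefore contains a point with $|f|\ge c_2c_*$.

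*Probability of a grid point.* At a grid point, every count, free or not, satisfies $|k_{v,a}-\bar k_{v,a}|\lesssim\sqrt{s_{C,v}}$. All counts are non-negative. Indeed, the reference count of a block with $s_{C,v}\ge s_0$ is at least $\alpha s_{C,v}-O(\sqrt{s_{C,v}})$, and that of any other block is non-negative by the constraint on $\beta$. The counts of $v_0$ are at least $\alpha n/q-O(\sqrt n)$.

Under $U_s$, the classes are independent. Write $\operatorname{Poi}(\mu;k)=e^{-\mu}\mu^k/k!$. The table of counts of class $C$ has probability

$$\frac{\prod_vs_{C,v}!\,\prod_a|a|!}{|C|!\,\prod_{v,a}k_{v,a}!}=\frac{\operatorname{Poi}(|C|;|C|)\prod_{v,a}\operatorname{Poi}(\bar k_{v,a};k_{v,a})}{\prod_v\operatorname{Poi}(s_{C,v};s_{C,v})\prod_a\operatorname{Poi}(|a|;|a|)},$$

where $v$ ranges over the values with $s_{C,v}\ge1$. Stirling's formula gives $\operatorname{Poi}(m;m)=\Theta(m^{-1/2})$ and $\operatorname{Poi}(\mu;k)\gtrsim(k+1)^{-1/2}e^{-(k-\mu)^2/\mu}$. As $\bar k_{v,a}\ge\alpha s_{C,v}$, each factor $\operatorname{Poi}(\bar k_{v,a};k_{v,a})$ is $\gtrsim s_{C,v}^{-1/2}$. If $C$ contains $K_C$ groups, the probability is thus

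$$\gtrsim|C|^{(K_C-1)/2}\prod_vs_{C,v}^{-(K_C-1)/2}\ \ge\ \prod_{v\ne v_0}s_{C,v}^{-(K_C-1)/2}.$$

Every grid point hence has probability $\gtrsim1/V$, which proves Eq. (4).

*Conclusion.* We may assume $c_*>0$. The symmetrised Kullback–Leibler divergence of $P_s$ and $U_s$ is

$$S=\mathbb E_{P_s}f-\mathbb E_{U_s}f=\mathbb E_{U_s}[(e^f-1)f].$$

Lemma 9(a) gives $S\lesssim c_*D_r(s)$. Since $(e^y-1)y\ge\frac12\min\{|y|,y^2\}$, Eq. (4) gives $S\gtrsim\min\{c_*,c_*^2\}$. Therefore $\min\{1,c_*\}\lesssim D_r(s)$. If $c_*\ge1$, then $D_r(s)\gtrsim1$ and the claim is immediate. Otherwise $S\lesssim D_r(s)^2$, and Pinsker's inequality completes the proof. ∎

### Proof of Lemma 3

Fix $s$ and omit it from the notation. We show that some test of level $\ell\le r+1$ satisfies

$$\Delta_F^2/\nu_\ell\gtrsim n^{-r/2}\min\{1,D_r\}^2.\tag{5}$$

The noise $\nu_\ell$ increases with $\ell$. For even $j$ with $2\le j\le r+1$, the bound $\rho\le2\sqrt n$ and Lemma 9(b) give

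$$\nu_j\lesssim n^{j/2}\,\mathbb E_{P_s}\rho^j\lesssim n^{j/2}(1+D_j).$$

If $r$ is even, a test attaining $D_r$ has $\Delta_F^2/\nu_\ell\gtrsim n^{-r/2}D_r^2/(1+D_r)$, which implies Eq. (5).

Let $r\ge3$ be odd. If $D_{r+1}\ge\sqrt n$, a test attaining $D_{r+1}$ has $\Delta_F^2/\nu_\ell\gtrsim n^{-(r+1)/2}D_{r+1}\ge n^{-r/2}$. Otherwise,

$$n\,\mathbb E_{P_s}\rho^{2r-2}\lesssim n^{(r-1)/2}\,\mathbb E_{P_s}\rho^{r+1}\lesssim n^{r/2}.$$

Together with $\mathbb E_{P_s}\rho^2\lesssim1+D_r$, this gives $\nu_r\lesssim n^{r/2}(1+D_r)$, and we conclude as in the even case.

By Eq. (5), Lemma 2, Eq. (1), and Jensen's inequality, the strengths of all tests of level at most $r+1$ sum to $\gtrsim n^{-r/2}d_{TV}(P,P^{\mathcal C})^2$. There are only $O(1)$ such tests. ∎

### Proof of Lemma 4

Write $\Lambda=\Lambda_F$ and $w_p=\mathbb E_P[\omega^2\rho^p]$. The choice of $\omega$ gives

$$\mathbb E_s[\omega\Delta_F]=\Lambda\qquad\text{and}\qquad n^{\ell/2}w_2+n\,w_{2\ell-2}=\Lambda.\tag{6}$$

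Let $\Theta=\mathbb EA$, $\bar M=\mathbb EM=J\Theta\Theta^\top J$, and $\lambda=\|\bar M\|$.

**Step 1: The signal.** An entry of $\Theta$ with distinct indices depends only on the groups of these indices, and all other entries are zero. Let $\theta$ be the largest absolute value of an entry. The entries in $a_1\times\dots\times a_\ell$ sum to $\Lambda$, so $\theta\ge\Lambda n^{-\ell}$.

The sum of all entries of $T(x)$ depends only on $s$, which has the same distribution under $P$ and $P^{\mathcal C}$. Hence, the entries of $\Theta$ sum to zero and take both signs. Move from a tuple of groups attaining $\theta$ to one of opposite sign, changing one position at a time. Some step changes the entry by at least $\theta/\ell$. Order the test such that this position comes first. Reordering does not change $F$, $\omega$, or $\Lambda$.

Let $a,a'\subseteq C_1$ be the two groups in this step, and let $\xi=\mathbf 1_a/|a|-\mathbf 1_{a'}/|a'|$. Then $J\xi=\xi$ and $\|\xi\|^2\lesssim1/n$. For $\gtrsim n^{\ell-1}$ columns, the entry of $\Theta^\top\xi$ has absolute value at least $\theta/\ell-O(\theta/n)$. Thus

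$$\lambda\gtrsim n^\ell\theta^2\ge\|\Theta\|_F^2\ge\operatorname{tr}\bar M.\tag{7}$$

In particular, $\lambda^2\gtrsim\theta^2\Lambda^2$ and $\lambda^2\gtrsim n^{-2\ell}\Lambda^4$.

**Step 2: The noise.** Write $A=\Theta+\Xi$ and $A'=\Theta+\Xi'$, so that

$$M-\bar M=J\big(\Xi\Theta^\top+\Theta\Xi'^\top+\Xi\Xi'^\top\big)J.$$

For every linear map $\Phi$ into a Euclidean space, independence of the samples gives

$$\mathbb E\|\Phi(\Xi)\|^2\le\frac1{N_0}\mathbb E\big[\omega^2\|\Phi(T)\|^2\big].\tag{8}$$

Splitting the sum over columns by groups and applying Lemma 9(c) with $X=\{i,j\}$ shows that $|(T\Theta^\top)_{ij}|\lesssim|z_{v_1,i}|\,\theta\rho^{\ell-1}$. By Eqs. (6) and (8),

$$\mathbb E\|\Xi\Theta^\top\|_F^2\lesssim\frac{\theta^2n\,w_{2\ell-2}}{N_0}\le\frac{\theta^2\Lambda}{N_0}\lesssim\frac{\lambda^2}{N_0\Lambda}.$$

The same bound holds for $\Theta\Xi'^\top$.

For the third term, two applications of Eq. (8) give $\mathbb E\|\Xi\Xi'^\top y\|^2\le y^\top Yy/N_0^2$ for every vector $y$, where

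$$Y_{jj'}=\sum_{I,I'}\mathbb E[\omega^2T_{jI}T_{j'I'}]\ \sum_i\mathbb E[\omega^2T_{iI}T_{iI'}].$$

Here $I$ and $I'$ range over the columns with distinct indices. We bound the absolute row sums of this symmetric matrix.

Consider a product of two entries of $T$ that involves $m$ distinct indices, $p$ of which occur only once. By invariance under $\Gamma_{\mathcal G}$, its $\omega^2$-weighted expectation is the same for all $\gtrsim n^m$ tuples of distinct indices from the same groups. By Lemma 9(c), its absolute value is therefore $\lesssim n^{-m}w_p$.

Let $d$ be the number of indices of $I$ that do not occur in $I'$. A non-zero product $T_{iI}T_{iI'}$ has $m=\ell+d$ and $p=2d$. The sum over $i$ is thus $\lesssim n^{1-\ell-d}w_{2d}$. A non-zero product $T_{jI}T_{j'I'}$ has $p\le2d+2$. For fixed $j$, there are $O(n^{m-1})$ choices of $(j',I,I')$ for which it involves $m$ distinct indices. Hence

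$$\|Y\|\le\max_j\sum_{j'}|Y_{jj'}|\lesssim n^{-2\ell}\sum_{d=0}^{\ell-1}n^{\ell-d}\,w_{2d}\,w_{2d+2}.$$

Each summand is $\lesssim\Lambda^2$:

- For $d=\ell-1$, Eq. (6) gives $n\,w_{2\ell-2}\le\Lambda$ and $w_{2\ell}\le4n\,w_{2\ell-2}\le4\Lambda$.
- For $0\le d\le\ell-2$, the numbers $n^{(\ell-d)/2}\rho^{2d+2}$ form a geometric sequence from $n^{\ell/2}\rho^2$ to $n\rho^{2\ell-2}$. Each is at most the sum of these two, so $w_{2d}\le w_{2d+2}\le n^{-(\ell-d)/2}\Lambda$.

Therefore $\|Y\|/N_0^2\lesssim\lambda^2/(N_0\Lambda)^2$.

Rescale $M$ such that $\lambda=1$, which does not affect the returned colourings. The matrices $M$ and $M^\top$ have the same distribution. Consequently, for any constant $\gamma\in(0,\frac14)$ and sufficiently large $c_1$, the matrix $E=M-\bar M$ satisfies

$$\|\mathbb E[E^\top E]\|,\ \|\mathbb E[EE^\top]\|\le\kappa:=\gamma/L.$$

**Step 3: The product.** Expand $W=\prod_{t=1}^L(\bar M+E_t)=\sum_{B\subseteq[L]}W_B$, where $W_B$ has $E_t$ at the positions $t\in B$ and $\bar M$ elsewhere. As the $E_t$ are independent and centred, different terms are orthogonal in expectation.

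If $B\ne[L]$, write $W_B=X_1\bar MX_2$ with independent products $X_1$ and $X_2$. Taking expectations one factor at a time gives

$$\mathbb E\|W_B\|_F^2\le\|\mathbb E[X_1^\top X_1]\|\,\|\bar M\|_F^2\,\|\mathbb E[X_2X_2^\top]\|\le\kappa^{|B|}\|\bar M\|_F^2.$$

Likewise, $\mathbb E\|W_{[L]}\|_F^2\le n\kappa^L\le(2\gamma)^L$. By Eq. (7), $\|\bar M\|_F^2\le\operatorname{tr}\bar M\lesssim1$. Thus

$$\mathbb E\|W-\bar M^L\|_F^2\le\big((1+\kappa)^L-1\big)\|\bar M\|_F^2+(2\gamma)^L\lesssim\gamma.$$

The distribution of $W$ is invariant when $\Gamma_{\mathcal G}$ permutes rows and columns simultaneously, and every group in $C_1$ is large. Each row therefore has expected squared error $O(\gamma/n)$.

**Step 4: The split.** Let $d_{ij}$ be the distance between rows $i$ and $j$ of $\bar M^L$, and let $t=1/(4K\sqrt n)$. For small $\gamma$, one copy of $W$ gives $d_{ij}$ within $t/2$ with probability at least $3/4$. After taking medians, $|\hat d_{ij}-d_{ij}|\le t/2$ holds for all pairs with probability at least $1-1/(100K)$. Assume this event, and consider the graph with threshold $t$.

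By invariance, the vectors supported on a group $a$ with sum zero are eigenvectors of $\bar M$ with a common eigenvalue. This eigenvalue is at most $\operatorname{tr}\bar M/(|a|-1)\le\frac12$. For $i,j\in a$, we get $d_{ij}\le\sqrt2\cdot2^{-L}\le t/2$. Every group is hence a clique, and the resulting colouring is admissible.

A shortest path visits each clique at most twice, and each edge has $d_{ij}\le3t/2$. Any two members of a component thus satisfy $d_{ij}<3Kt<1/\sqrt n$. On the other hand, a unit eigenvector $y$ of $\bar M$ with eigenvalue one has sum zero. It has two entries with $|y_i-y_j|\ge1/\sqrt n$, and $d_{ij}\ge|y_i-y_j|$. So the graph has at least two components. ∎

### Proof of Lemma 5

There are polynomially many choices of group sizes, so fix one. The polynomials $f$ of degree at most $r$ in the counts form a space of constant dimension. Let $\eta'=\eta/3$ and $H=\lceil(n\ln q+\ln(1/\eta'))/\eta'\rceil$. Consider the hyperplanes $f(k)=-j\eta'$ for all count vectors $k$ and all $0\le j\le H$. In constant dimension, their arrangement has polynomially many faces, and a point of each face can be found in polynomial time [Edelsbrunner et al., 1986]. These points are the templates.

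Let $f=\ln P\le0$, and let $f'$ be the point chosen in its face. For every assignment $x$, either $|f(x)-f'(x)|\le\eta'$, or both $e^{f(x)}$ and $e^{f'(x)}$ are at most $\eta'q^{-n}$. Therefore

$$\sum_x\big|e^{f(x)}-e^{f'(x)}\big|\le(e^{\eta'}-1)+\eta'\le\eta.$$

Normalising $e^{f'}$ at most doubles this sum, so the total variation distance is at most $\eta$. ∎

### Proof of Theorem 8

We use the range $\{0,1\}$ and describe two equally large groups by a vector $\sigma\in\{\pm1\}^n$ with sum zero. By Hoeffding's inequality for sampling without replacement and a union bound, there are $e^{\Omega(t^2/n)}$ such vectors with pairwise $|\langle\sigma,\sigma'\rangle|\le t$, for both $t=n/2$ and $t=\sqrt n\ln n$.

*(a)* Take $t=n/2$. Under $P_\sigma$, let the randvars be independent with $P_\sigma(x_i=1)=\frac12+c_3\delta\sigma_i/\sqrt n$. Two vectors in the family differ in at least $n/4$ positions. Counting the agreements with $\sigma$ on these positions gives two binomial distributions at total variation distance $\Omega(\min\{1,c_3\delta\})$. This exceeds $2\delta$ for a large constant $c_3$ and small $\delta$. A successful learner thus identifies $\sigma$ among $e^{\Omega(n)}$ possibilities. All pairwise Kullback–Leibler divergences are $O(\delta^2)$, so Fano's inequality gives $N\delta^2\gtrsim n$.

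*(b)* Take $t=\sqrt n\ln n$, which gives $n^{\Omega(\log n)}$ vectors. Let $U$ be uniform on the assignments with exactly $r$ ones. Identify such an assignment with its set $I$ of ones, and put $\chi_\sigma(I)=\prod_{i\in I}\sigma_i$. By Eq. (3), there is a $\gamma=\Theta((\ln^2n/n)^{r/2})$ that bounds $|\mathbb E_U\chi_\sigma\chi_{\sigma'}|$ and $|\operatorname{Cov}_U(\chi_\sigma,\chi_{\sigma'})|$ for all $\sigma\ne\sigma'$ in the family. The mean $\mathbb E_U\chi_\sigma$ is the same for all $\sigma$.

Let $P_\sigma$ have density $1+5\delta(\chi_\sigma-\mathbb E_U\chi_\sigma)$ with respect to $U$. For $\delta\le1/20$, this density lies in $[\frac12,\frac32]$. Moreover, $d_{TV}(P_\sigma,P_{\sigma'})\ge\frac52\delta(1-\gamma)>2\delta$. For a suitable $\beta$, the distribution $P_\sigma$ is the limit as $B\to\infty$ of

$$P_{\sigma,B}(x)\propto\exp\Big(\beta\sum_{|I|=r}\prod_{i\in I}\sigma_ix_i-B\big(\textstyle\sum_ix_i-r\big)^2\Big),$$

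which is a $\frac12$-balanced $2$-lifted FG of arity $r$.

Answer every query $h$ with $\mathbb E_Uh$. Say that $h$ *excludes* $\sigma$ if

$$|\mathbb E_{P_\sigma}h-\mathbb E_Uh|=5\delta\,|\operatorname{Cov}_U(\chi_\sigma,h)|>\tfrac14\sqrt{\operatorname{Var}_U(h)/N}.$$

By the density bound, $p=\mathbb E_{P_\sigma}h$ satisfies $p(1-p)\ge\operatorname{Var}_U(h)/4$. If $\sigma$ is not excluded, our answer is therefore within half the permitted error for $P_\sigma$. As the permitted error is at least $1/N$, the answer is also valid for $P_{\sigma,B}$ once $B$ is large, uniformly in $h$.

Suppose that $h$ excludes $m\ge1$ vectors. Summing their covariances with suitable signs and applying the Cauchy–Schwarz inequality gives

$$\frac m{20\delta\sqrt N}\le\sqrt{m+m^2\gamma}.$$

For $N\le1/(800\delta^2\gamma)$, this implies $m\le1/\gamma\le n^{r/2}$.

Fix the random choices of the learner, and suppose that it makes at most $Q$ queries. Our answers are valid for all but $Qn^{r/2}$ vectors $\sigma$. For large $B$, the resulting output is within distance $\delta$ of at most one $P_{\sigma,B}$. Averaging over the random choices, success probability $0.9$ requires $Qn^{r/2}+1\ge0.9\,n^{\Omega(\log n)}$, and hence $Q=n^{\Omega(\log n)}$. ∎
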